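# Optimal error bounds for $L_1$–Sobolev regularized logistic regression with correlated image covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Zhang estimated the coefficient image of a logistic model by combining an $L_1$ penalty with a Sobolev penalty. Their error bound is of lasso type and shows no gain from smoothing. We prove a bound for the same estimator that needs no eigenvalue condition and replaces the number of active pixels by a local effective dimension. For covariates with a power-law spectrum, it gives the minimax $L_1$ rate, with no logarithmic loss, over sparse and smooth images whose positive and negative regions are separated. Without separation we determine the worst-case rate of the estimator at the usual levels of the $L_1$ penalty. That rate is minimax up to a logarithm for the spectrum of natural images. In an example with $d$ pixels, the combined penalty needs of order $\ln d$ observations, whereas each penalty alone can need of order $\sqrt d$.

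## Introduction

Predicting a class label from an image is a common task in medicine and pattern recognition. Logistic regression suits this task because its coefficients form an image too, which shows where the relevant information lies.

The number $d$ of pixels often exceeds the sample size $n$, so a penalty such as the lasso [1] is needed. For the logistic loss, [2] and [3] proved nonasymptotic bounds, [4] refined the treatment of curvature, and [5] obtained sharp sparse rates. With $k^*$ active covariates, the $L_1$ bounds of this theory are of order at least $k^*/\sqrt n$, and they deteriorate when the covariates are correlated.

Both features are unfavorable for images. A small region can contain many pixels, and nearby pixels are strongly correlated. For instance, the power spectrum of natural images decays roughly like $|\omega|^{-2}$ [6]. An and Zhang [7] therefore added a Sobolev penalty to the lasso, a combination also known as the Smooth-Lasso [8] or GraphNet [9]. Their main theorem bounds the $L_1$ error, up to a negligible remainder, by
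$$3(1+e^{8CL})^4\,k^*\lambda_2/b .$$
Here $L$ bounds the covariates, $C$ bounds the $L_1$ norm of the coefficients, $\lambda_2$ is at least of order $L\sqrt{\ln d/n}$, and $b\le1$ is a restricted eigenvalue. The smoothness of the coefficient image does not appear.

Several works treat correlated covariates. For least squares, [8] showed that a quadratic penalty can enlarge the restricted eigenvalue, and [10, 11] used this mechanism for other graph penalties. For the lasso alone, [12] bounded the prediction error through smooth subgradients and an approximate dimension, and [13] did so by projecting out a set of covariates. In functional regression, [14] obtained minimax rates for a roughness penalty without sparsity, while [15, 16] studied the consistency of smooth and locally sparse estimators. We know of no earlier result showing that the $L_1$–Sobolev estimator is minimax optimal in a regime where both penalties are needed.

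In this paper we prove such a result. We first give an error bound for arbitrary bounded covariates, from which the bound of [7] follows with a much milder dependence on $CL$. We then evaluate it for power-law spectra and prove matching lower bounds. In our main example the bound of [7] is of order at least $\sqrt{d\ln d/n}$. The enlarged-eigenvalue approach of [8], which we also work out, gives $(\ln d/n)^{1/(4a+2)}$, where $a>1$ is the spectral exponent. Our bound gives the optimal order $n^{-1/(2a+4)}$.

The proof borrows the augmented design from [8], smooth subgradients from [12], the projection from [13], convex localization from [2], and the notion of effective dimension from [17]. The additional idea is to delete the edges leaving a neighborhood of the support before projecting. The Sobolev penalty then controls the noise inside the neighborhood, and the $L_1$ penalty controls the noise outside it, however large the Sobolev weight is.

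The next section describes the model and states the theorems. We then compare the penalties in two examples and conclude. All proofs are in the Appendix.

## Methodology

### Model setup

Let $G=\{1,\dots,p\}\times\{1,\dots,q\}$ and $d=pq$. We identify an image with a vector in $\mathbb R^d$, and with a function on $\mathbb Z^2$ that vanishes outside $G$. The pairs $(X_i,Y_i)\in\mathbb R^d\times\{-1,+1\}$, $1\le i\le n$, are independent copies of $(X,Y)$, where
$$P(Y=+1\mid X)=1/(1+e^{-X^\top\beta^*}).\tag{1}$$
Write $l(\beta)=\ln(1+e^{-YX^\top\beta})$ and $\Sigma=E(XX^\top)$. The symbols $\mathbb P$ and $\mathbb P_n$ denote population and sample averages. The support of $\beta^*$ is $I^*$, and $k^*=|I^*|$. The restriction of $u$ to a set $T$ is $u_T$.

### Estimation

Let $D$ map an image to its differences across the horizontal and vertical edges of $G$, and put $K=D^\top D$. The estimator of [7] is any minimizer $\hat\beta$ of
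$$Q(\beta)=\mathbb P_nl(\beta)+\lambda_1\beta^\top K\beta+\lambda_2\|\beta\|_1 .\tag{2}$$
We keep this convex criterion and change only the choice of $\lambda_1\ge 0$.

### Theoretical properties

For a function $u$ on $\mathbb Z^2$, let $\tilde u(\omega)=\sum_xu(x)e^{-\mathrm i\omega^\top x}$. An integral without limits denotes the average over $\omega\in[-\pi,\pi]^2$. We use the following assumptions.

**Assumption 1.** $\|X\|_\infty\le L$ almost surely.

**Assumption 2.** $\|\beta^*\|_1\le C$.

**Assumption 3.** There are $a,\sigma>0$, $\gamma\ge1$ and $1\le r\le\min(p,q)/2$ such that, for all $u\in\mathbb R^d$,
$$\int f|\tilde u|^2\le u^\top\Sigma u\le\gamma\int f|\tilde u|^2,\qquad f(\omega)=\sigma^2(r^{-2}+|\omega|^2)^{-a}.$$

Assumptions 1 and 2 are those of [7], and they are all that Theorem 1 needs. Assumption 3 is used only to compute rates. It covers Matérn covariances with range $r$ when $a>1$, including the exponential covariance at $a=3/2$. The case $a=1$ is the natural-image spectrum.

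Whenever $L^2\ge2\int f$, Assumptions 1 and 3 hold with $\gamma=1$ for the design
$$X(x)=LV\cos(\Omega^\top x+U).\tag{3}$$
Here $V,\Omega,U$ are independent, $V$ is Bernoulli with mean $2L^{-2}\int f$, $\Omega$ has density proportional to $f$ on $[-\pi,\pi]^2$, and $U$ is uniform on $[0,2\pi]$.

Put
$$A=CL,\qquad\kappa=\frac{e^{-A}}{4(2+A)},\qquad M=\kappa\Sigma+\lambda_1K .$$
For $T\subseteq G$, let $\Sigma_T$ be the principal submatrix of $\Sigma$ on $T$. Let $K_T$ be the analogue of $K$ for the subgraph on $T$, which uses only the edges with both ends in $T$. Define
$$N_T=\operatorname{tr}\{\kappa\Sigma_T(\kappa\Sigma_T+\lambda_1K_T)^+\},$$
$$\Delta_T=\sup_{u\in\mathbb R^d}\Big\{\lambda_2\big(\|\beta^*\|_1-\|\beta^*+u\|_1+\tfrac13\|u_{T^c}\|_1\big)-2\lambda_1u^\top K\beta^*-\tfrac12u^\top Mu\Big\},$$
where $+$ denotes the Moore–Penrose inverse and $N_\emptyset=0$. The number $N_T\le|T|$ counts the degrees of freedom left in $T$ after smoothing. The number $\Delta_T\ge0$ measures the bias of the two penalties. Neither is random.

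**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $0<\delta<1$, $\lambda_1\|D\beta^*\|_2^2\le C\lambda_2/2$, and*
$$\lambda_2\ge20L\sqrt{\frac{2\ln(2d)}n}+6L\sqrt{\frac{2\ln(1/\delta)}n}.\tag{4}$$
*Fix any $T\subseteq G$ and put*
$$W=2\Delta_T+1000\,\frac{N_T+\ln(2/\delta)}{\kappa n}.$$
*Then, with probability at least $1-\delta$, the error $\hat u=\hat\beta-\beta^*$ satisfies*
$$\tfrac12\hat u^\top M\hat u+\tfrac13\lambda_2\|\hat u_{T^c}\|_1\le W.\tag{5}$$
*Consequently,*
$$\|\hat\beta-\beta^*\|_1\le\frac{3W}{\lambda_2}+\sqrt{\frac{2|T|W}{\lambda_{\min}(M)}},\tag{6}$$
*where the last term is omitted if $T=\emptyset$.*

The choice $T=\emptyset$ covers the setting of [7].

**Corollary 1.** *Suppose that Assumptions 1 and 2 and (4) hold, $k^*\ge1$, $\lambda_{\max}(K)\le C_0$ and $\lambda_1\le\lambda_2/(6CC_0)$. Suppose also that $u^\top\Sigma u\ge b\|u_{I^*}\|_2^2$ whenever $\|u_{G\setminus I^*}\|_1\le5\|u_{I^*}\|_1$, where $b>0$. Then, with probability at least $1-\delta$,*
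$$\|\hat\beta-\beta^*\|_1\le200(2+A)e^A\,k^*\lambda_2/b .$$

The hypotheses of [7] imply these, because the slack in their Condition Stabil disappears on replacing $u$ by $tu$ and letting $t\to\infty$. At $A=1$ the leading constant falls from more than $10^{14}$ to less than $1700$. Curvature improvements of this kind are familiar [4]. The main gain comes from a nonempty $T$ and a much larger $\lambda_1$.

For an integer $\rho\ge1$, let $H_\rho=\{0,\dots,\rho-1\}^2$. For $k\ge1$ and $R>0$, let $\mathcal B_\rho(k,R)$ consist of the images $\beta$ such that

- $\|\beta\|_1\le C$ and $\|D\beta\|_2\le R$;
- the sets $\{\beta>0\}+H_\rho$ and $\{\beta<0\}+H_\rho$ are disjoint and have at most $k$ points in total.

Thus regions of opposite sign are at least $\rho$ pixels apart, and the support is counted after thickening by $\rho$. The shapes and locations of the regions are unknown, and nonzero coefficients may be arbitrarily small. For $\rho=1$ the second requirement says only that $\beta$ has at most $k$ nonzero pixels.

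Define two smoothing scales and two rates by
$$h=\max\Big\{1,\Big(\frac{k}{n\sigma^2R^2}\Big)^{\frac1{2a+4}}\Big\},\qquad\varepsilon=\frac{k}{\sigma h^{a+1}\sqrt n},$$
$$g=\max\Big\{1,\Big(\frac{k\lambda_2^2}{\sigma^4R^2}\Big)^{\frac1{4a+2}}\Big\},\qquad\bar\varepsilon=\frac{k\lambda_2}{\sigma^2g^{2a}}.$$
If $h>1$ then $\varepsilon=\sqrt k\,Rh$, and if $g>1$ then $\bar\varepsilon=\sqrt k\,Rg$. From now on $J=\lceil a\rceil$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$, $\gamma$ and an upper bound for $A$.

**Theorem 2.** *Suppose that Assumptions 1–3 and (4) hold.*

*(i) Let $\beta^*\in\mathcal B_\rho(k,R)$, where $h\le\rho\le\min(r,\sqrt k)$, $\varepsilon\le C$ and*
$$\sqrt n\,\lambda_2h\le\sigma\rho^a.\tag{7}$$
*Take $\lambda_1=k/(nR^2h^2)$. Then, with probability at least $1-\delta$,*
$$\|\hat\beta-\beta^*\|_1\lesssim\varepsilon,\qquad\|\hat\beta-\beta^*\|_2\lesssim\frac{\varepsilon}{\sqrt k},\qquad\mathbb Pl(\hat\beta)-\mathbb Pl(\beta^*)\lesssim\frac k{nh^2}.$$

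*(ii) Let $\beta^*\in\mathcal B_1(k,R)$, where $g\le\min(r,\sqrt k)$ and $\bar\varepsilon\le C$. Take $\lambda_1=\lambda_2\bar\varepsilon/(2R^2)$. Then $\|\hat\beta-\beta^*\|_1\lesssim\bar\varepsilon$ with probability at least $1-\delta$.*

The rates in (i) involve neither $d$ nor $\lambda_2$, which enter only through condition (7). The requirements $\varepsilon\le C$ and $\bar\varepsilon\le C$ exclude only cases in which the zero estimator already achieves the stated $L_1$ rate. The next theorem shows that both parts are sharp.

**Theorem 3.** *Let $\sqrt k\le\min(p,q)$.*

*(i) Suppose that $8(J+1)\max(\rho,h)\le\sqrt k$ and $\varepsilon\le C$. For every design satisfying Assumption 3 and every estimator $\check\beta$, there is $\beta^*\in\mathcal B_\rho(k,R)$ such that, with probability at least $1/7$,*
$$\|\check\beta-\beta^*\|_1\gtrsim\varepsilon\qquad\text{and}\qquad\|\check\beta-\beta^*\|_2\gtrsim\varepsilon/\sqrt k .$$
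*With $a=1$ and $\sigma=L$ in the definitions of $J$, $h$ and $\varepsilon$, the same holds for every design satisfying only Assumption 1.*

*(ii) Suppose that $8(J+1)g\le\sqrt k$, $\bar\varepsilon\le C$ and (4) holds. For the design (3), there is $\beta^*\in\mathcal B_1(k,R)$ such that, with probability at least $1-\delta$, $\|\hat\beta-\beta^*\|_1\gtrsim\bar\varepsilon$ simultaneously for all $\lambda_1\ge0$.*

Under the conditions of Theorems 2(i) and 3(i), the minimax $L_1$ rate is therefore $\varepsilon$ for each admissible design, and $\hat\beta$ attains it. The lower bound uses images supported in one fixed square, so not knowing the location of the signal costs only a constant factor. Theorem 3(ii) shows that the separation requirement cannot simply be deleted from Theorem 2(i).

### The selection of tuning parameters

One can take equality in (4), which needs no knowledge of $\beta^*$. In Theorem 2(i), $\lambda_1$ depends on the class only through $R^2/k$, the squared gradient per pixel. It does not depend on $\rho$. When $h>1$ it equals $\sigma^2h^{2a+2}$, so the estimator smooths over about $h$ pixels in each direction.

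This value can be far larger than the choice $\lambda_1=\lambda_2/(6CC_0)$ analyzed in [7]. In Example 1 below, the two are of order $d\,n^{-(a+1)/(a+2)}$ and $\sqrt{\ln d/n}$ respectively.

## Analytical studies

We now compare the combined penalty with each of its parts. The following proposition holds for every design. Its first part rests on the familiar fact that the lasso has a solution with at most $n$ nonzero entries.

**Proposition 1.** *(i) If $\lambda_1=0$ and $\lambda_2>0$, then (2) has a minimizer with $\|\hat\beta-\beta^*\|_1\ge\|\beta^*\|_1-n\|\beta^*\|_\infty$.*

*(ii) Let $\beta^{(1)},\dots,\beta^{(m)}$ have disjoint supports and $L_1$ norm $C$. There is $j$ such that, if $\beta^*=\beta^{(j)}$, the following holds with probability at least $1-(n+1)/m$: for $\lambda_2=0$ and all $\lambda_1>0$, every minimizer of (2) has $\|\hat\beta-\beta^*\|_1\ge C$.*

In both examples we take $\delta=1/d$ and equality in (4). For an integer $t\ge1$, define the tent
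$$w_t(x)=(1-|x_1|/t)_+(1-|x_2|/t)_+ .$$
It is supported on a square of side $2t-1$. With $\partial_1,\partial_2$ the forward differences on $\mathbb Z^2$,
$$\|w_t\|_1=t^2,\qquad\|w_t\|_2^2\le t^2,\qquad\|\partial_iw_t\|_2^2\le2,\qquad\tilde w_t\ge0,\qquad\int\tilde w_t=1.\tag{8}$$
The last two properties hold because $\tilde w_t$ is a product of Fejér kernels.

**Example 1.** Fix $a>1$ and let $r$ be a large integer. Take $p=q=r^2$, so that $d=r^4$, and take $\sigma=r^{1-a}$. Then $\int f\asymp1$. Consider any design satisfying Assumptions 1 and 3 with $L\asymp1$, such as (3). Let $C=1$, $k=64(J+1)^2r^2$ and $R=2/r^2$.

By (8), $\mathcal B_r(k,R)$ contains $\lfloor r/2\rfloor^2$ translates of $w_r/r^2$ with disjoint supports. Each has at least $\sqrt d$ active pixels. For $n\le d$ and a sufficiently large constant $c$, the worst-case $L_1$ error over this class compares as follows.

| Method and result | $L_1$ error |
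|---|---|
| $L_1$ penalty alone, Proposition 1(i) | at least $1-n/\sqrt d$ for some minimizer |
| Sobolev penalty alone, Proposition 1(ii) | at least $1$ with probability $1-O(n/\sqrt d)$ |
| Both penalties, bound of [7] | upper bound of order at least $\sqrt{d\ln d/n}$ |
| Both penalties, Theorem 2(ii), $n\ge c\ln d$ | $\lesssim(\ln d/n)^{1/(4a+2)}$ |
| Both penalties, Theorem 2(i), $n\ge c(\ln d)^{a+2}$ | $\lesssim n^{-1/(2a+4)}$ |
| Any estimator, Theorem 3(i), $n\ge c$ | $\gtrsim n^{-1/(2a+4)}$ |

Combining the penalties thus reduces the required sample size from a power of $d$ to a logarithm. The separation can also be much smaller than $r$. Condition (7) asks only that $\rho/r$ exceed a constant multiple of $(\sqrt{\ln d}\,n^{-1/(2a+4)})^{1/a}$.

**Example 2.** Take the natural-image exponent $a=1$. Then $\int f\asymp\sigma^2\ln(2r)$, so we consider designs with $L^2\lesssim\sigma^2\ln d$. Suppose that $h>1$ and that the conditions of Theorems 2(ii) and 3(i) hold with $\rho=1$. Then
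$$\varepsilon=\frac{(kR)^{2/3}}{(n\sigma^2)^{1/6}},\qquad\bar\varepsilon=\Big(\frac{n\lambda_2^2}{\sigma^2}\Big)^{1/6}\varepsilon\lesssim(\ln d)^{1/3}\varepsilon .$$
Hence $\hat\beta$ is minimax within a factor $(\ln d)^{1/3}$ over all sparse and smooth images, with no condition on signs or on the shape of the support.

## Conclusion

We have bounded the error of the $L_1$–Sobolev estimator by a bias term and a local effective dimension, assuming only bounded covariates and a bounded $L_1$ norm. For power-law spectra the bound is minimax optimal on separated classes. On the unrestricted class it is the exact rate of the estimator for the design (3) and penalty levels satisfying (4).

Some questions remain open. Our constants still grow exponentially in $CL$, and we have not analyzed a data-driven choice of $\lambda_1$. We have also not closed the logarithmic gap in Example 2.

## Appendix: Proofs

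We first state three standard tools. See [18, Chapter 11] for (a), [19] for (b), and [20, Theorem 2.12] together with Pinsker's inequality for (c). Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs, independent of the data.

**Lemma 1.** *(a) (Symmetrization and contraction.) Let $\mathcal U\subset\mathbb R^d$ be compact. Let $\varphi(t,X,Y)$ vanish at $t=0$ and be $c$-Lipschitz in $t$ on an interval containing $0$ and all values $X^\top u$, $u\in\mathcal U$. For either choice of sign,*
$$E\sup_{u\in\mathcal U}\pm(\mathbb P_n-\mathbb P)\varphi(X^\top u,X,Y)\le2c\,E\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iX_i^\top u .$$

*(b) (Bousquet's inequality.) Let $Z=\sup_F\mathbb P_nF$ over a separable family with $\mathbb PF=0$, $|F|\le B$ and $\mathbb PF^2\le v$. For $\eta>0$, with probability at least $1-e^{-\eta}$,*
$$Z\le EZ+\sqrt{2\eta(v+2B\,EZ)/n}+B\eta/(3n).$$

*(c) (Assouad's lemma.) Let $P_\theta$, $\theta\in\{0,1\}^m$, have Kullback–Leibler divergence at most $1/2$ whenever the indices differ in one coordinate. Then every estimator of $\theta$ has expected Hamming error at least $m/4$ under some $P_\theta$.*

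Put $\eta=\ln(2/\delta)$. Condition (4) implies
$$L\sqrt{\frac{\ln(4d/\delta)}{2n}}\le\frac{\lambda_2}{12},\qquad\frac\eta n\le\frac{\lambda_2^2}{72L^2}.\tag{9}$$

### Proof of Theorem 1

We may assume that $W<\infty$.

*Step 1: a preliminary bound.* Given the covariates, each coordinate of $\nabla\mathbb P_nl(\beta^*)$ is an average of independent centered variables, each confined to an interval of length at most $L$. By Hoeffding's inequality and (9), $\|\nabla\mathbb P_nl(\beta^*)\|_\infty\le\lambda_2/12$ with probability at least $1-\delta/2$. On this event, convexity of the loss and $Q(\hat\beta)\le Q(\beta^*)$ give
$$\|\hat\beta\|_1\le\tfrac1{12}(\|\hat\beta\|_1+C)+C+\tfrac12C .$$
Hence $\|\hat\beta\|_1\le2C$.

*Step 2: curvature.* Let $\Lambda(y)=\ln(1+e^y)$, so that $e^{-|y|}/4\le\Lambda''(y)\le1/4$. By (1) and Taylor's formula,
$$\mathbb Pl(\beta^*+u)-\mathbb Pl(\beta^*)=E\Big[(X^\top u)^2\int_0^1(1-s)\Lambda''\big(X^\top(\beta^*+su)\big)\,ds\Big].$$
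If $\|\beta^*+u\|_1\le2C$, the argument of $\Lambda''$ is at most $A+sA$ in absolute value. Since $e^{-sA}\ge(1-s)^A$, the inner integral is then at least $\kappa$. Therefore
$$\kappa\,u^\top\Sigma u\le\mathbb Pl(\beta^*+u)-\mathbb Pl(\beta^*)\le\tfrac18u^\top\Sigma u.\tag{10}$$
The upper bound holds for every $u$.

*Step 3: localization.* Define
$$\Phi(u)=\tfrac12u^\top Mu+\tfrac13\lambda_2\|u_{T^c}\|_1,\qquad\mathcal U=\{u:\|\beta^*+u\|_1\le2C,\ \Phi(u)\le W\},$$
$$Z=\sup_{u\in\mathcal U}(\mathbb P-\mathbb P_n)\big(l(\beta^*+u)-l(\beta^*)\big).$$
If $u\in\mathcal U$ and $Q(\beta^*+u)\le Q(\beta^*)$, then (10) gives
$$u^\top Mu\le Z+\lambda_2(\|\beta^*\|_1-\|\beta^*+u\|_1)-2\lambda_1u^\top K\beta^* .$$
By the definition of $\Delta_T$, this implies $\Phi(u)\le Z+\Delta_T$.

Suppose that the event of Step 1 occurs and $\Phi(\hat u)>W$. Choose $s\in(0,1)$ with $\Phi(s\hat u)=W$. By convexity, $s\hat u\in\mathcal U$ and $Q(\beta^*+s\hat u)\le Q(\beta^*)$. Thus $W\le Z+\Delta_T\le Z+W/2$. It therefore suffices to show that $Z<W/2$ with probability at least $1-\delta/2$.

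*Step 4: the Rademacher average.* Put $\mu=\lambda_1/\kappa$. Every $u\in\mathcal U$ satisfies
$$|X^\top u|\le3A,\qquad u^\top(\Sigma+\mu K)u\le2W/\kappa,\qquad\|u_{T^c}\|_1\le3W/\lambda_2.\tag{11}$$
Also $\kappa A\le1/(8e)<1/21$. We claim that
$$\mathcal R:=E\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iX_i^\top u\le W/5 .$$

Let $\mathbb X$ have rows $X_i^\top$, and put $\hat\Sigma=\mathbb X^\top\mathbb X/n$. Let $D_T$ consist of the rows of $D$ whose edges have both ends in $T$. Set
$$\Gamma=\begin{pmatrix}\mathbb X/\sqrt n\\ \sqrt\mu\,D_T\end{pmatrix},\qquad\bar\xi=\begin{pmatrix}\xi\\0\end{pmatrix},$$
and let $\Pi$ be the orthogonal projection onto the span of the columns $\Gamma_j$, $j\in T$. Since $I-\Pi$ annihilates these columns,
$$\frac1{\sqrt n}\sum_i\xi_iX_i^\top u=\bar\xi^\top\Gamma u\le\|\Pi\bar\xi\|_2\|\Gamma u\|_2+\|u_{T^c}\|_1\max_{j\notin T}|\bar\xi^\top(I-\Pi)\Gamma_j|.\tag{12}$$

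For $j\notin T$ the lower block of $\Gamma_j$ is zero. Hence $\|(I-\Pi)\Gamma_j\|_2\le L$ for every $\mu$. By the sub-Gaussian maximal inequality, applied given $\mathbb X$, the maximum in (12) has expectation at most $L\sqrt{2\ln(2d)}$.

Next,
$$E\big(\|\Pi\bar\xi\|_2^2\mid\mathbb X\big)=\operatorname{tr}\{\hat\Sigma_T(\hat\Sigma_T+\mu K_T)^+\}.$$
The map $S\mapsto\operatorname{tr}\{S(S+\mu K_T)^+\}$ is concave on positive semidefinite matrices. Indeed, it is the limit as $s\downarrow0$ of $|T|-\operatorname{tr}\{(\mu K_T+sI)(S+\mu K_T+sI)^{-1}\}$, and matrix inversion is convex. Jensen's inequality gives $E\|\Pi\bar\xi\|_2^2\le N_T$.

Finally, $\|\Gamma u\|_2^2\le u^\top(\Sigma+\mu K)u+u^\top(\hat\Sigma-\Sigma)u$. By (11) and Lemma 1(a) with $\varphi(t)=t^2$,
$$E\sup_{u\in\mathcal U}\|\Gamma u\|_2^2\le2W/\kappa+12A\mathcal R\le(2W+\mathcal R)/\kappa .$$
Insert these three estimates into (12). The Cauchy–Schwarz inequality, (4) and $N_T/(\kappa n)\le W/1000$ yield
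$$\mathcal R\le\sqrt{W(2W+\mathcal R)/1000}+0.15\,W .$$
If $W<5\mathcal R$, the right side is less than $(\sqrt{0.055}+0.75)\mathcal R<\mathcal R$. This is impossible, so the claim holds.

*Step 5: concentration.* The logistic loss is 1-Lipschitz in the linear predictor, so $EZ\le2\mathcal R\le0.4W$. By (11), Lemma 1(b) applies with $B=6A$ and $v=2W/\kappa$. We have $\eta/n\le\kappa W/1000$ and $\kappa B\le2/7$. Hence, with probability at least $1-\delta/2$,
$$\frac ZW\le0.4+\sqrt{\frac{2(2+1.6/7)}{1000}}+\frac{2}{21000}<0.47 .$$
This proves (5). Inequality (6) follows from $\|\hat u\|_1\le\|\hat u_{T^c}\|_1+\sqrt{|T|}\,\|\hat u\|_2$. ∎

### Proof of Corollary 1

We have $\lambda_1\|D\beta^*\|_2^2\le\lambda_1C_0C^2\le C\lambda_2/6$, so Theorem 1 applies. Also $2\lambda_1\|K\beta^*\|_\infty\le\lambda_2/3$. The expression in braces defining $\Delta_\emptyset$ is therefore at most
$$\tfrac13\lambda_2\big(5\|u_{I^*}\|_1-\|u_{G\setminus I^*}\|_1\big)-\tfrac12\kappa\,u^\top\Sigma u .$$
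This is nonpositive outside the cone in the hypothesis. Inside the cone it is at most
$$\tfrac53\lambda_2\sqrt{k^*}\|u_{I^*}\|_2-\tfrac12\kappa b\|u_{I^*}\|_2^2\le\frac{25k^*\lambda_2^2}{18\kappa b}.$$
Testing the hypothesis on a coordinate vector in $I^*$ gives $b\le L^2$. By (9),
$$W\le\Big(\frac{25}9+\frac{1000}{72}\Big)\frac{k^*\lambda_2^2}{\kappa b}=\frac{50k^*\lambda_2^2}{3\kappa b}.$$
Now apply (6) with $T=\emptyset$. ∎

### Proof of Theorem 2

Two lemmas turn the spectral assumption into bounds on $M$ and $N_T$.

**Lemma 2.** *Suppose that Assumptions 1 and 3 hold, and let $1\le t\le r$.*

*(a) $\sigma t^{a-1}\lesssim L$.*

*(b) If $t$ is an integer, there is a probability mass function $\psi_t$ on $H_t$ such that $\sigma^2t^{2a}\|\psi_t*u\|_2^2\lesssim u^\top\Sigma u$ for all $u\in\mathbb R^d$.*

*(c) For all $u\in\mathbb R^d$, $\sigma^2t^{2a}\|u\|_2^2\lesssim u^\top\Sigma u+\sigma^2t^{2a+2}\|Du\|_2^2$. If $t=1$, the last term can be dropped.*

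*Proof.* (a) Testing Assumption 3 on a coordinate vector gives $L^2\ge\int f$. On the disc $|\omega|\le1/t$ we have $f\ge2^{-a}\sigma^2t^{2a}$. Hence $L^2\gtrsim\sigma^2t^{2a-2}$.

(b) Let $t'=\lceil t/J\rceil$, and let $\psi_t$ be the $J$-fold convolution of the uniform distribution on $H_{t'}$. It is supported in $H_t$ because $J(t'-1)\le t-1$. Summing a geometric series gives $|\tilde\psi_t(\omega)|\le\min\{1,\pi/(t'\|\omega\|_\infty)\}^J$. Since $J\ge a$ and $t\le r$,
$$\sigma^2t^{2a}|\tilde\psi_t|^2\lesssim\sigma^2t^{2a}(1+t^2|\omega|^2)^{-a}\le f .$$
Parseval's identity proves (b). The same argument applies to the reflections of $\psi_t$ in the coordinate axes.

(c) For $t=1$ this is (b). Otherwise we may assume that $t$ is an integer, since $t/2\le\lfloor t\rfloor\le t$. Let $G'=\{x:x-H_t\subseteq G\}$. For $y\in H_t$ and $x\in G'$, the difference $u(x)-u(x-y)$ is a sum of at most $2t$ shifted differences along edges of $G$. The triangle inequality gives $\|(u-\psi_t*u)_{G'}\|_2\le2t\|Du\|_2$. With (b), this proves the required bound for $\|u_{G'}\|_2$. Because $2t\le\min(p,q)$, the four sets $G'$ obtained from the reflections of $H_t$ cover $G$. ∎

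**Lemma 3.** *Suppose that Assumption 3 holds. Let $T\subseteq G$ be a disjoint union of rectangles whose sides are all at least $h\ge1$. If $\lambda_1\ge\sigma^2h^{2a+2}$, then $N_T\lesssim|T|/h^2$.*

*Proof.* Consider a rectangle with sides at most $2t$. Let $\Pi_j$ be the orthogonal projection onto the polynomials of degree less than $j$ in each variable. Every function $y$ on the rectangle satisfies
$$\|y-\Pi_jy\|_2\le(2t)^j\big(\|\partial_1^jy\|_2+\|\partial_2^jy\|_2\big),\tag{13}$$
where only differences inside the rectangle are counted. To see this in one variable, subtract the polynomial that interpolates $y$ at the first $j$ points, or at all points if there are fewer. The remainder is recovered from $\partial^jy$ by $j$ partial summations, each of operator norm at most $2t$. In two variables, write $\Pi_j=P_1P_2$ as a product of one-variable projections and use $I-P_1P_2=(I-P_1)+P_1(I-P_2)$.

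Fix an integer $1\le t\le h$, and partition $T$ into rectangles with sides in $[t,2t)$. Let $\mathcal V_t$ be the space of vectors supported on $T$ that are annihilated by $\Pi_J$ on every rectangle. Its codimension in $\mathbb R^T$ is at most $J^2|T|/t^2$. For $v\in\mathcal V_t$, inequality (13) with $j=1$ gives
$$v^\top K_Tv\gtrsim t^{-2}\|v\|_2^2.\tag{14}$$

To bound $v^\top\Sigma v$, put $F(\omega)=(r^{-2}+|\omega|^2)^{-J}$ and $\mathcal I=\int F|\tilde v|^2$. Define $y$ on $\mathbb Z^2$ by $\tilde y=F\tilde v$, so that $\mathcal I=\langle v,y\rangle$. Subtracting $\Pi_Jy$ on each rectangle does not change this inner product. By (13), the Cauchy–Schwarz inequality and Parseval's identity,
$$\mathcal I\lesssim t^J\|v\|_2\Big(\int|\omega|^{2J}F^2|\tilde v|^2\Big)^{1/2}\le t^J\|v\|_2\,\mathcal I^{1/2}.$$
Thus $\mathcal I\lesssim t^{2J}\|v\|_2^2$. The inequality $s^a\le1+s^J$ for $s\ge0$ gives $f\le\sigma^2t^{2a}(1+t^{-2J}F)$. Consequently,
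$$v^\top\Sigma v\lesssim\sigma^2t^{2a}\|v\|_2^2.\tag{15}$$

The eigenvalues of $(\kappa\Sigma_T+\lambda_1K_T)^{-1}\kappa\Sigma_T$ lie in $[0,1]$ and sum to $N_T$. By (14) and (15), the corresponding Rayleigh quotient is at most $c(t/h)^{2a+2}$ on $\mathcal V_t$, where $c$ depends only on $a$ and $\gamma$. By the Courant–Fischer theorem, at most $J^2|T|/t^2$ eigenvalues exceed this value. Group the eigenvalues using $t=1,2,4,\dots,t_0$, where $h/2<t_0\le h$. This gives
$$N_T\le\frac{J^2|T|}{t_0^2}+\sum_{t=1,2,4,\dots,t_0}\frac{4J^2|T|}{t^2}\,c\Big(\frac th\Big)^{2a+2}\lesssim\frac{|T|}{h^2},$$
because $a>0$. ∎

We now prove the theorem. By (9) and Lemma 2(a),
$$\frac\eta n\lesssim\frac{k\lambda_2^2}{\sigma^2t^{2a}}\qquad\text{for }1\le t\le\min(r,\sqrt k).\tag{16}$$
In both parts we also use
$$|2\lambda_1u^\top K\beta^*|\le2\sqrt{\lambda_1}\,R\,(u^\top Mu)^{1/2}.\tag{17}$$

*Part (i).* Lemma 2(a) and $L\le\sqrt n\lambda_2$ give
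$$\frac{\lambda_1R^2}{\lambda_2}=\frac k{nh^2\lambda_2}=\varepsilon\,\frac{\sigma h^{a-1}}{\sqrt n\lambda_2}\lesssim\varepsilon\le C.\tag{18}$$
Theorem 1 therefore applies after $C$ is enlarged by a constant factor, and then $\kappa\asymp1$. If $h>1$, then $\lambda_1=\sigma^2h^{2a+2}$. Whether $h>1$ or $h=1$, Lemma 2(c) gives $\lambda_{\min}(M)\gtrsim\sigma^2h^{2a}$.

Let $\chi$ equal $1$ on $\{\beta^*>0\}+H_\rho$, equal $-1$ on $\{\beta^*<0\}+H_\rho$, and vanish elsewhere on $\mathbb Z^2$. For $x\in G$ define
$$\zeta(x)=\sum_y\psi_\rho(y)\chi(x+y).$$
Then $|\zeta|\le1$, and $\zeta=\operatorname{sign}(\beta^*)$ on $I^*$. Since $\|\chi\|_2^2\le k$, Lemma 2(b) gives
$$|\zeta^\top u|=|\langle\chi,\psi_\rho*u\rangle|\lesssim\frac{\sqrt k}{\sigma\rho^a}(u^\top Mu)^{1/2}.\tag{19}$$

Partition $G$ into rectangles with sides in $[\rho,2\rho)$. Let $T$ be the union of those on which $\zeta$ is not identically zero. Then
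$$I^*\subseteq T\subseteq I^*+\{-3\rho,\dots,3\rho-1\}^2 .$$
The last set is a union of 36 translates of $I^*+H_\rho$, so $|T|\le36k$. It follows that $N_T\lesssim k/h^2$, by Lemma 3 if $h>1$ and by $N_T\le|T|$ if $h=1$.

Both $\zeta$ and $\beta^*$ vanish outside $T$. Hence
$$\|\beta^*+u\|_1\ge\zeta^\top(\beta^*+u)+\|u_{T^c}\|_1=\|\beta^*\|_1+\zeta^\top u+\|u_{T^c}\|_1 .$$
Insert this, (17) and (19) into the definition of $\Delta_T$, and maximize over $(u^\top Mu)^{1/2}$. With (7), we obtain
$$\Delta_T\lesssim\frac{k\lambda_2^2}{\sigma^2\rho^{2a}}+\lambda_1R^2\le\frac{2k}{nh^2}.$$
By (16) with $t=\rho$, the term $\eta/n$ is of no larger order. Thus $W\lesssim k/(nh^2)$.

On the event (5),
$$\|\hat u\|_2^2\lesssim\frac k{n\sigma^2h^{2a+2}}=\frac{\varepsilon^2}k .$$
The $L_1$ bound follows from (6) and (18). The excess risk bound follows from (5) and (10).

*Part (ii).* Here $\lambda_1R^2=\lambda_2\bar\varepsilon/2\le C\lambda_2/2$, so Theorem 1 applies. If $g>1$, then $\lambda_1=\sigma^2g^{2a+2}/2$. In either case Lemma 2(c) gives $\lambda_{\min}(M)\gtrsim\sigma^2g^{2a}$. Take $T=\emptyset$ and note that
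$$\|\beta^*\|_1-\|\beta^*+u\|_1+\tfrac13\|u\|_1\le\tfrac43\|u_{I^*}\|_1\le\tfrac43\sqrt k\,\|u\|_2 .$$
Together with (17) and (16) at $t=g$, this gives
$$W\lesssim\frac{k\lambda_2^2}{\sigma^2g^{2a}}+\lambda_1R^2\lesssim\lambda_2\bar\varepsilon .$$
Now apply (6). ∎

### Proof of Theorem 3

Let $\mathsf S_t$ denote translation by $t$ pixels in the first coordinate. The Fourier multiplier of $I-\mathsf S_t$ has modulus at most $\min(2,t|\omega|)$.

*Part (i).* Put $t=\lceil h\rceil$ and $\phi=(I-\mathsf S_{2t})^Jw_t$. This is a combination of $J+1$ tents with disjoint supports, and it fits in a square of side $2(J+1)t$. By (8), $\|\phi\|_1=2^Jt^2$ and $\|\partial_i\phi\|_2\lesssim1$. Moreover,
$$f|\tilde\phi|^2\le\sigma^2|\omega|^{-2a}\,4^J\min(1,t|\omega|)^{2J}|\tilde w_t|^2\le4^J\sigma^2t^{2a}|\tilde w_t|^2 .$$
Hence every translate $\phi_j$ of $\phi$ supported in $G$ satisfies
$$\phi_j^\top\Sigma\phi_j\lesssim\sigma^2h^{2a+2}.\tag{20}$$

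Choose a square $S\subseteq G$ of side $z=\lfloor\sqrt k/2\rfloor$. By hypothesis $z\ge2(J+1)t$. So $S$ contains $m=\lfloor z/(2(J+1)t)\rfloor^2\asymp k/h^2$ translates $\phi_1,\dots,\phi_m$ with disjoint supports. For $\theta\in\{0,1\}^m$ set
$$\beta_\theta=\tau\sum_{j=1}^m(|\phi_j|+\theta_j\phi_j),\qquad\tau=c_1\varepsilon/k,$$
where $c_1>0$ is a small constant.

These images are nonnegative, and $|S+H_\rho|\le(z+\rho)^2\le k$. Each edge meets at most two of the supports, so
$$\|\beta_\theta\|_1\lesssim c_1\varepsilon\le c_1C,\qquad\|D\beta_\theta\|_2^2\lesssim m\tau^2\lesssim\frac{c_1^2k}{n\sigma^2h^{2a+4}}\le c_1^2R^2 .$$
Thus $\beta_\theta\in\mathcal B_\rho(k,R)$ when $c_1$ is small enough.

The excess risk in (10) is the Kullback–Leibler divergence for one observation. If $\theta$ and $\theta'$ differ only in coordinate $j$, the divergence between the two samples is therefore at most $n\tau^2\phi_j^\top\Sigma\phi_j/8\lesssim c_1^2$. This is at most $1/2$ for small $c_1$.

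Let $\check\theta$ minimize $\|(\check\beta-\beta_{\check\theta})_S\|_1$. By Lemma 1(c), its expected Hamming error is at least $m/4$ for some $\theta$. That error never exceeds $m$, so it is at least $m/8$ with probability at least $1/7$. On this event,
$$\|(\check\beta-\beta_\theta)_S\|_1\ge\tfrac12\|\beta_{\check\theta}-\beta_\theta\|_1\ge2^J\tau t^2m/16\gtrsim\varepsilon .$$
Since $|S|\le k$, both lower bounds follow.

Assumption 3 was used only in (20). Under Assumption 1 alone, with $J=1$, we have $\phi_j^\top\Sigma\phi_j\le L^2\|\phi\|_1^2=4L^2t^4$. This is (20) with $a=1$ and $\sigma=L$, which proves the last assertion.

*Part (ii).* We construct an oscillating image that the estimator sets to zero. Put $t=\lceil g\rceil$ and $z=\lfloor\sqrt k/(2J+2)\rfloor$, so that $z\ge t$. Let $v(x)=\cos(\pi x_1/t)w_z(x)$ and $\tau=c_2\bar\varepsilon/k$, where $c_2>0$ is a small constant. Define
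$$\beta=\tau(I-\mathsf S_t)^{2J}v=\tau\cos(\pi x_1/t)\,(I+\mathsf S_t)^{2J}w_z .$$
Its support fits in a square of side $(2J+2)z\le\sqrt k$. Let $\beta^*$ be a translate of $\beta$ supported in $G$. By (8),
$$\|\beta^*\|_1\le4^J\tau z^2\lesssim c_2C,\qquad\|D\beta^*\|_2\lesssim\tau(1+z/t)\lesssim\frac{c_2\sqrt k\,\lambda_2}{\sigma^2g^{2a+1}}\le c_2R .$$
So $\beta^*\in\mathcal B_1(k,R)$ for small $c_2$. In the other direction,
$$\|\beta^*\|_1\ge\tau\sum_x\cos^2(\pi x_1/t)w_z(x)=\frac\tau2\big(z^2+\tilde w_z(2\pi/t,0)\big)\ge\frac{\tau z^2}2\gtrsim c_2\bar\varepsilon .$$

We have $\nabla\mathbb Pl(0)=-E(YX)/2$ and $|E(Y\mid X)|\le|X^\top\beta^*|/2$. For the design (3), $|X^\top\beta^*|\le LV|\tilde\beta(\Omega)|$. Also $\int|\tilde v|\le1$ by (8). Therefore
$$\|\nabla\mathbb Pl(0)\|_\infty\le\frac L4E|X^\top\beta^*|\le\frac12\int f|\tilde\beta|\le\frac{4^J}2\,\tau\sigma^2t^{2a}\lesssim c_2\lambda_2 .$$
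Choose $c_2$ so that the left side is at most $\lambda_2/2$.

Each coordinate of $\nabla\mathbb P_nl(0)$ is an average of independent variables in $[-L/2,L/2]$. By Hoeffding's inequality and (9), $\|\nabla\mathbb P_nl(0)\|_\infty\le7\lambda_2/12$ with probability at least $1-\delta$. On this event, convexity gives
$$Q(u)-Q(0)\ge\tfrac5{12}\lambda_2\|u\|_1$$
for every $u$ and every $\lambda_1\ge0$. Hence $\hat\beta=0$, and its error is $\|\beta^*\|_1\gtrsim\bar\varepsilon$. ∎

### Proof of Proposition 1

(i) Take a minimizer with the smallest support, and suppose that the support has more than $n$ points. Then some nonzero $v$ supported there satisfies $X_i^\top v=0$ for all $i$. Along the line $\hat\beta+sv$ the loss is constant, and the penalty is affine until a coordinate vanishes. By optimality its slope is zero. Moving until a coordinate vanishes gives a minimizer with smaller support, which is a contradiction. So $\hat\beta$ has at most $n$ nonzero entries, and the mass of $\beta^*$ outside them is at least $\|\beta^*\|_1-n\|\beta^*\|_\infty$.

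(ii) By the first-order condition, every minimizer belongs to
$$\mathcal V=\{v:Kv\in\operatorname{span}(X_1,\dots,X_n)\}.$$
The kernel of $K$ consists of the constant images, so $\dim\mathcal V\le n+1$. Let $\mathcal J$ be the set of indices $j$ for which some $v_j\in\mathcal V$ satisfies $\|v_j-\beta^{(j)}\|_1<C$. For coefficients $c_j$ that are not all zero,
$$\Big\|\sum_{j\in\mathcal J}c_jv_j\Big\|_1\ge\sum_{j\in\mathcal J}|c_j|\big(C-\|v_j-\beta^{(j)}\|_1\big)>0 .$$
The $v_j$ are thus linearly independent, and $|\mathcal J|\le n+1$. The set $\mathcal J$ is determined by the covariates, whose law does not depend on $\beta^*$. Hence some $j$ has $P(j\in\mathcal J)\le(n+1)/m$, and this $j$ has the stated property. ∎
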